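# Two Evaluations per Round Are Necessary and Sufficient for Horizon-Free Tracking of Submodular Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the loss an online submodular minimization algorithm needs per round for its dynamic regret to be bounded by the variation $V_T$ of the round optima, independently of the horizon $T$. The losses are bounded, defined on subsets of $n$ elements, and fixed in advance. The greedy algorithm of Lesage-Landry and Pallage attains such a bound by minimizing every loss exactly. Their gradient method uses $n$ evaluations and pays a factor $\sqrt T$. We prove three lower bounds for unconstrained problems. One evaluation per round forces regret $\Omega(\sqrt{T(1+V_T)})$. Fewer than $n$ deterministically chosen evaluations force regret linear in $T$. Any constant number of evaluations forces regret $\Omega(n^2)$ per change of the optimum. We then show that two evaluations suffice. For unconstrained problems and lattice constraints, a randomized polynomial-time algorithm has expected regret $O(n^{16}(1+V_T))$ for every $T$. The number of evaluations is optimal, while the best exponent of $n$ remains open.

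## 1 Introduction

In online dynamic optimization, a decision is implemented before the round's loss is known, and it is compared with that round's optimum. Guarantees are stated in terms of the cumulative variation $V_T$ of the optima. We call a guarantee *horizon-free* if it does not otherwise depend on the number of rounds $T$. This property matters for a controller that runs indefinitely on a fast timescale. Such a controller also has little time to examine each loss, especially if every evaluation requires a simulation or a measurement.

Lesage-Landry and Pallage [1] give two algorithms for submodular losses on $n$ binary variables. In the unconstrained case, their greedy algorithm (`OSGA`) plays an exact minimizer of the previous loss and has regret $O(1+V_T)$. Their projected gradient method (`OSPGD`) needs only $n$ evaluations per round and has regret $O(\sqrt T(1+V_T))$. They present the factor $\sqrt T$ as the price of the simpler update. We ask how far this trade-off can be improved, and we find the exact number of evaluations at which a horizon-free bound becomes possible.

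**Related work.** Static regret for submodular minimization is studied in [2,3]. Farzin, Braun and Shames [4] bound the dynamic regret of a two-evaluation method. When both evaluations concern the same loss, as they do here, their bound is $O((1+\sqrt{V_T})T^{2/3})$.

For convex losses, two-point feedback gives regret $O(\sqrt{T(1+V_T)})$ [5]. It gives $O(1+V_T)$ if the losses are smooth and their gradients vanish at the optima [6]. These results do not transfer through the Lovász extension, which is not smooth and whose value at a single point costs up to $n$ evaluations.

For finitely many arms, Gerchinovitz and Lattimore [7] show that an arm that is optimal in every round does not improve the bandit regret. Our Theorem 1 adapts their idea. The benefit of one extra observation is shown in [8,9], and we borrow from [8] the use of loss differences relative to the played action. Treating each set as an arm would make those bounds exponential in $n$.

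Our algorithm learns implications between elements. This device comes from strongly polynomial submodular minimization [10]. Pairwise relations also give finite regret in online inverse optimization [11]. In our setting, implications must be inferred from noisy tests, and they expire without notice. Specifically, we make the following contributions:

- We show that no one-evaluation algorithm is horizon-free, even for $n=2$ and unique optima.
- We show that sublinear regret requires $n$ evaluations if they are chosen deterministically. In this sense, `OSPGD` cannot be improved by a single evaluation.
- We show that every algorithm with a constant number of evaluations pays $\Omega(n^2)$ per change of the optimum.
- We give a two-evaluation algorithm with expected regret $O(n^{16}(1+V_T))$ when the feasible sets form a lattice, which includes the unconstrained case. To our knowledge, this is the first horizon-free bound that is polynomial in $n$ and uses a constant number of evaluations. It extends to unions of $L$ lattices at the cost of a factor $O(L^2)$.

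Section 2 introduces the setting. The lower bounds are proved in Section 3, and the algorithm is analyzed in Section 4. Section 5 treats unions of lattices, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Online optimization

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal S\subseteq 2^V$ be the feasible family. We make the following assumption throughout.

**Assumption 1.** The losses $f_1,\dots,f_T:2^V\to[-M,M]$ are submodular, satisfy $f_t(\emptyset)=0$, and are fixed before the first round. The bound $M$ is known.

**Definition 1.** In round $t$, a *$q$-evaluation algorithm* chooses $S_t\in\mathcal S$ and then obtains the values of $f_t$ at up to $q$ sets, which it may choose sequentially. It receives no other information about $f_t$. In particular, observing $f_t(S_t)$ counts as an evaluation.

Let $S_t^\star\in\arg\min_{S\in\mathcal S}f_t(S)$. The dynamic regret and the variation of [1] are
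$$
\mathrm R(T)=\sum_{t=1}^T\big(f_t(S_t)-f_t(S_t^\star)\big),\qquad V_T=\sum_{t=2}^T\sqrt{|S_t^\star\ominus S_{t-1}^\star|},
$$
where $\ominus$ is the symmetric difference. Let $K_T$ be the number of rounds with $S_t^\star\ne S_{t-1}^\star$, so that $K_T\le V_T\le\sqrt n\,K_T$. When optima are not unique, our upper bounds hold for every choice of them, and our lower bounds exhibit one choice.

### 2.2 Submodularity

A function $f$ is submodular if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$. A *lattice* is a nonempty family of sets closed under union and intersection.

A *rule* is a pair $e=(u,v)$ with $u\in V\cup\{\top\}$, $v\in V\cup\{\bot\}$, $u\ne v$ and $e\neq(\top,\bot)$. A set $S\subseteq V$ *violates* $e$ if $u\in S\cup\{\top\}$ and $v\notin S$. Thus a rule requires an element, forbids an element, or states that one element implies another. There are $m=n(n+1)$ rules, and every set violates at least one.

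By Birkhoff's representation, lattices are exactly the nonempty families defined by rules [12], and we assume they are given in this form. Emptiness and least members can then be computed by graph search. A rule $e$ is *open* in a lattice $\mathcal R$ if some member violates it. The members that do so form a lattice, denoted by $\mathcal R^e$.

**Lemma 1.** *Let $g\ge0$ be submodular on a lattice $\mathcal R$. For every open rule $e$, let $A_e\in\mathcal R^e$. Then $\max_{S\in\mathcal R}g(S)\le\sum_e g(A_e)$.*

*Proof.* If $S\in\mathcal R$ and $\emptyset\ne S\ne V$, then
$$
S=\bigcup_{u\in S}\ \bigcap_{v\in V\setminus S}A_{(u,v)}.
$$
If $S=\emptyset$, then $S=\bigcap_vA_{(\top,v)}$. If $S=V$, then $S=\bigcup_uA_{(u,\bot)}$. Each rule used is violated by $S$, so it is open, and each appears once. The claim follows because $g(A\cup B)$ and $g(A\cap B)$ are both at most $g(A)+g(B)$. ∎

We next recall the Lovász extension on a lattice $\mathcal L$ [12]. Ignore the elements that belong to all members or to none. Group the others into $r\le n$ classes of elements that no member separates. A member $S$ is represented by $\chi_S\in\{0,1\}^r$. The polytope $\operatorname{conv}\mathcal L$ consists of the $x\in[0,1]^r$ with $x_D\le x_{D'}$ whenever class $D$ implies class $D'$.

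For $x\in\operatorname{conv}\mathcal L$, sort the classes as $D_1,\dots,D_r$ by decreasing coordinate, placing implied classes first in case of ties. The *chain of $x$* consists of the least member $C_0$ and the members $C_k=C_0\cup D_1\cup\dots\cup D_k$. Define the affine functions
$$
\lambda_k(y)=y_{D_k}-y_{D_{k+1}},\qquad k=0,\dots,r,
$$
with the conventions $y_{D_0}=1$ and $y_{D_{r+1}}=0$. They sum to one and satisfy $\lambda_k(x)\ge0$, $|\lambda_k(\chi_S)|\le1$ and $\|\nabla\lambda_k\|_2^2\le2$. The Lovász extension of $f$ at $x$ is $\sum_k\lambda_k(x)f(C_k)$, and its subgradient inequality is
$$
\sum_{k=0}^r\lambda_k(\chi_S)f(C_k)\le f(S)\qquad\text{for all }S\in\mathcal L. \tag{1}
$$
Indeed, (1) follows by summing $f(C_k)-f(C_{k-1})\le f(S\cap C_k)-f(S\cap C_{k-1})$ over the classes $D_k\subseteq S$.

## 3 Lower bounds

In this section, $\mathcal S=2^V$. Each proof constructs a random loss sequence, and averaging then gives a fixed sequence with the stated regret.

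**Theorem 1.** *For every one-evaluation algorithm and all integers $0\le K<T$, there are losses with unique minimizers and $V_T\le K$ such that*
$$
\mathbb E\,\mathrm R(T)\ge \frac M{46}\sqrt{(1+K)T}.
$$

*Proof.* Use $K+1$ blocks of $B=\lfloor T/(K+1)\rfloor$ rounds, and repeat the last loss in any remaining rounds. Let $\delta=1/(2\sqrt B)$. Draw an independent uniform sign $\xi$ for each block and an independent standard Gaussian $X_t$ for each round. With $\Phi$ the Gaussian distribution function, let
$$
h_t(\emptyset)=0,\quad h_t(\{2\})=1,\quad h_t(\{1\})=-\Phi(X_t+\xi\delta),\quad h_t(\{1,2\})=-\Phi(X_t-\xi\delta).
$$
Set $f_t(S)=\frac M2\big(h_t(S\cap\{1,2\})+|S\setminus\{1,2\}|/n\big)$. This function is submodular because $h_t(\{1\})+h_t(\{2\})\ge0\ge h_t(\{1,2\})$. Its unique minimizer is $\{1\}$ if $\xi=1$ and $\{1,2\}$ if $\xi=-1$. Hence $V_T\le K$.

Each evaluation is a function of a single unit-variance Gaussian, whose means under the two signs differ by $2\delta$. The relative entropy between the two laws of a block's observations is therefore at most $2\delta^2B=1/2$. By Pinsker's inequality, $S_t\cap\{1,2\}\ne S_t^\star$ with probability at least $1/4$. This event is independent of $X_t$, and on it the expected regret is at least
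$$
\tfrac M2\,\mathbb E[\Phi(X_t+\delta)-\Phi(X_t-\delta)]\ge\tfrac M2\cdot\frac{\delta e^{-\delta^2/4}}{\sqrt\pi}\ge\frac{M\delta}4 .
$$
Each block thus contributes at least $M\sqrt B/32$. Using $B\ge T/(2(K+1))$ completes the proof. ∎

On the same losses, `OSGA` has regret at most $2M(1+K)$. We next consider algorithms with *deterministic evaluations*, in which the evaluated sets are determined by the earlier answers. The decisions $S_t$ may still be random, as they are in `OSPGD`.

**Theorem 2.** *For every algorithm with $q<n$ deterministic evaluations and every $T$, there are modular losses with $V_T=0$ such that $\mathbb E\,\mathrm R(T)\ge pMT/2$, where*
$$
p=\Pr[\mathrm{Bin}(n-1,\tfrac12)\ge q].
$$
*In particular, $p\ge2^{1-n}$ always, and $p\ge1/2$ if $q\le n/2$.*

*Proof.* Run the algorithm with all answers equal to zero. Let $A_t$ be the $q\times n$ incidence matrix of the sets evaluated in round $t$.

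Fix $\xi\in\{\pm1\}^n$. By Gordan's alternative, either some vector $A_t^\top y$ has the strict sign pattern $\xi$, or there is $w\ne0$ with $A_tw=0$ and $\xi_iw_i\ge0$ for all $i$. Since $n$ hyperplanes through the origin divide $\mathbb R^q$ into at most $2\sum_{i<q}\binom{n-1}{i}$ regions [13], the second case holds for at least a fraction $p$ of the sign vectors.

In that case, choose such a vector $w_t(\xi)$ with $\|w_t(\xi)\|_1=M$ and $w_t(-\xi)=-w_t(\xi)$. Otherwise, let $w_t(\xi)=0$. Draw $\xi$ uniformly, once, and let $f_t(S)=\sum_{i\in S}w_{t,i}(\xi)$. The set $\{i:\xi_i=-1\}$ minimizes every loss.

All answers are zero, so $S_t$ is independent of $\xi$. The regrets of any set under $w$ and $-w$ add up to $\|w\|_1$. Pairing $\xi$ with $-\xi$ gives expected regret at least $pM/2$ in every round. ∎

Hence, a method with few evaluations must randomize them. It must also pay a polynomial price whenever the optimum moves.

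**Theorem 3.** *Let $B=\lfloor n^2/2^{q+6}\rfloor$ and $T\ge(K+1)B$. For every $q$-evaluation algorithm, there are modular losses with $K_T\le K$ such that $\mathbb E\,\mathrm R(T)\ge M(1+K)B/8$.*

*Proof.* We follow Assouad's method. Use $K+1$ blocks of $B$ rounds, followed by zero losses. For each block, draw an independent uniform $\xi\in\{\pm1\}^n$. In each round, let $f_t=0$ with probability $1/2$. Otherwise, draw $i_t$ uniformly from $V$ and let $f_t(S)=M\xi_{i_t}\mathbb 1[i_t\in S]$. The set $U=\{i:\xi_i=-1\}$ is optimal throughout the block.

Fix the algorithm's random bits and the history before the block. Let $P_\xi$ be the law of the block's answers. Let $P_{\xi,i}$ be their law when $f_t$ is replaced by zero whenever $i_t=i$.

Given the past answers, each value of $i_t$ produces one answer vector, and at most $2^{q+1}-2$ nonzero vectors are possible. If $i$ produces the zero vector, the two conditional laws coincide. Otherwise, suppose that $a_i$ indices produce the same vector as $i$. Then $P_{\xi,i}$ moves mass $1/(2n)$ from a vector of probability $a_i/(2n)$ to a vector of probability at least $1/2$. The conditional $\chi^2$-divergence is therefore
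$$
\chi^2_{t,i}\le\frac1{2na_i}+\frac1{2n^2},\qquad\text{so}\qquad\sum_i\chi^2_{t,i}\le\frac{2^q}n .
$$

The likelihood ratio $\Lambda_t$ of $P_{\xi,i}$ to $P_\xi$ is a $P_\xi$-martingale whose increments have conditional variance $\Lambda_{t-1}^2\chi_{t,i}^2$. Let $\tau$ be the first time that $\Lambda_t\ge2$, or $B$ if there is none. Then
$$
\mathrm{TV}(P_\xi,P_{\xi,i})=\mathbb E(1-\Lambda_B)_+\le\mathbb E|1-\Lambda_\tau|\le2\Big(\mathbb E\sum_{t\le B}\chi^2_{t,i}\Big)^{1/2}.
$$
The average over $i$ is at most $2(B2^q/n^2)^{1/2}\le1/4$.

The law $P_{\xi,i}$ does not depend on $\xi_i$. Under it, $i\in S_t\ominus U$ with probability $1/2$ on average over $\xi$. Under the true law, we therefore have $\mathbb E|S_t\ominus U|\ge n/4$. The expected regret of the round is $M\,\mathbb E|S_t\ominus U|/(2n)\ge M/8$. ∎

## 4 Rule promotion approach

In this section, $\mathcal S$ is a lattice. We divide the losses by $2M$, so that two values of $f_t$ differ by at most one. For $S\in\mathcal S$ and a lattice $\mathcal R\subseteq\mathcal S$, let
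$$
g_t(S)=f_t(S)-f_t(S_t^\star)\in[0,1],\qquad\rho_t(\mathcal R)=\max_{S\in\mathcal R}g_t(S).
$$

### 4.1 Algorithm

As in [2], a subgradient can be estimated by evaluating one random set of a chain. On a lattice $\mathcal R$, the noise of this estimate is governed by $\rho_t(\mathcal R)$, which may be much larger than the regret. By Lemma 1, however, a large $\rho_t(\mathcal R)$ means that some rule is expensive to violate. Noise therefore lets us identify a rule and shrink the lattice.

Rules become obsolete when the optimum moves, so we keep them in a list and test every prefix of the list continually. Over an unbounded horizon, some tests will fail. We therefore promote a rule only after two nominations, each supported by a witness set. This will bound the number of tests that can do harm independently of $T$.

We call the method online submodular rule promotion (`OSRP`). Its parameters are
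$$
N=m^2(n+2),\quad\ell=30n,\quad\sigma=50m(n+2)\ell,\quad\theta=\sigma^2/\ell,\quad\eta=\tfrac12\sqrt{n/\theta}.
$$

*Levels.* The algorithm maintains an ordered list of all $m$ rules, initially arbitrary. Let $\mathcal R_j$ be the family of members of $\mathcal S$ that violate none of the first $j$ rules. Then $\mathcal S=\mathcal R_0\supseteq\dots\supseteq\mathcal R_m=\emptyset$. Level $j$ is *active* if $\mathcal R_j\ne\emptyset$.

*Trials and phases.* Each active level runs consecutive *trials*, and each trial consists of consecutive *phases*. A trial keeps a set of *marked* rules, initially empty. When level $j$ starts a phase, it creates the following objects for each rule $e$ open in $\mathcal R_j$:

- an arbitrary point $x_e\in\operatorname{conv}\mathcal R_j^e$;
- three counters $c_e=s_e=w_e=0$;
- a *witness* $W_e\in\mathcal R_i^e$, where $i\ge j$ is the largest index such that $e$ is open in $\mathcal R_i$.

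These objects belong to level $j$, and the witnesses stay fixed during the phase.

**Algorithm 1 (`OSRP`, round $t$).**

1. Play the least member $S_t$ of the last nonempty $\mathcal R_j$.
2. Draw one of the $N$ triples $(j,e,k)$ uniformly, where $0\le j<m$, $e$ is a rule and $-1\le k\le n$. End the round if level $j$ is inactive, if $e$ is not open in $\mathcal R_j$, or if $k$ exceeds the last index of the chain of $x_e$.
3. Let $A=W_e$ if $k=-1$, and otherwise let $A$ be the set $C_k$ in the chain of $x_e$. Evaluate $d=f_t(A)-f_t(S_t)$ and add $|d|$ to $c_e$.
4. If $k=-1$, add $d$ to $w_e$. Otherwise, add $\lambda_k(x_e)d$ to $s_e$ and update
$$x_e\leftarrow\operatorname{proj}_{\operatorname{conv}\mathcal R_j^e}\big(x_e-\eta\, d\,\nabla\lambda_k\big).$$
5. If $c_e\ge\theta$, the phase of level $j$ is *completed*. Let $\hat e$ be an open rule with the largest counter $s_{\hat e}$. The phase *nominates* $\hat e$ if $w_{\hat e}\ge1+\min_{e'}s_{e'}$.
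   - If there is no nomination, start a new trial at level $j$.
   - If $\hat e$ is nominated and unmarked, mark it and start a new phase of the same trial.
   - If $\hat e$ is nominated and marked, *promote* it by moving it from its position $p\ge j+1$ to position $j+1$. Then start new trials at the active levels among $j,\dots,p-1$.

A promotion changes the set of the first $i$ rules only for $j<i<p$. Hence a level's lattice is constant during a trial. A trial has at most $m+1$ phases, and $S_t$ belongs to every nonempty $\mathcal R_j$.

Each round uses at most two evaluations, one projection onto a polytope with $O(n^2)$ constraints, and polynomially many other operations. Neither $T$ nor $V_T$ is needed.

### 4.2 Regret analysis

In Lemmas 2–5, we fix an interval $I$ of rounds and a set $U\in\mathcal S$ such that
$$
\sum_{t\in I}g_t(U)\le2. \tag{2}
$$
We condition on an arbitrary history before $I$ and consider only rounds in $I$.

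A rule is *false* if $U$ violates it and *true* otherwise. Level $j$ is *valid* if $U\in\mathcal R_j$. Every false rule is open at every valid level. A phase is *fresh* if its first round lies in $I$. We write $d_t(A)=f_t(A)-f_t(S_t)$ and $H=2N\theta$.

**Lemma 2.** *Consider a phase at a valid level with lattice $\mathcal R$. Conditionally on the history before any of its rounds, the sums over its remaining rounds satisfy*
$$
\mathbb E\sum_t g_t(S_t)\le H,\qquad\mathbb E\sum_t\rho_t(\mathcal R)\le2mH .
$$

*Proof.* For an open rule $e$, let $a_{t,e}$ be the sum of $|d_t(A)|$ over the witness $W_e$ and the sets in the chain of $x_e$. The counter $c_e$ increases by $a_{t,e}/N$ in conditional expectation and never exceeds $\theta+1$. Thus $\mathbb E\sum_ta_{t,e}\le N(\theta+1)$.

Take any false rule $e$, so that $U\in\mathcal R^e$. Applying (1) to $d_t$ gives $d_t(U)\ge-a_{t,e}$, that is, $g_t(S_t)\le g_t(U)+a_{t,e}$. Together with (2), this proves the first bound.

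By Lemma 1, $\rho_t(\mathcal R)\le\sum_eg_t(W_e)\le\sum_e\big(a_{t,e}+g_t(S_t)\big)$. This proves the second bound. ∎

We say that a phase at a valid level *fails* if it is completed in $I$ without nominating a true rule.

**Lemma 3.** *Conditionally on the history at its start, a fresh phase at a valid level fails with probability at most $\varepsilon=10m\exp(-\ell)$.*

*Proof.* Let $\mathcal R$ be the level's lattice. For $S\in\mathcal R^e$, let $z_e(S)$ be the sum of $\lambda_k(\chi_S)d$ over the updates of $x_e$ in this phase. These updates perform online gradient descent on the affine losses $y\mapsto\lambda_k(y)d$. The standard bound [14] on its regret is the squared diameter divided by $2\eta$, plus $\eta/2$ times the sum of the squared gradient norms. Since $\sum d^2\le c_e\le\theta+1$, it gives
$$
s_e-z_e(S)\le\frac n{2\eta}+\eta(\theta+1)\le2\sqrt{n\theta}\le\sigma. \tag{3}
$$

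We next control the sampling error. For each open $e$, let $Y$ be one of the sums $c_e$, $s_e$, $w_e$, $z_e(W_e)$ or, if $e$ is false, $z_e(U)$. Let $\bar Y$ be the sum of the conditional expectations of its increments. Each increment of $Y$ is bounded in absolute value by the increment of $c_e$, which is at most one.

Let $\mu=\ell/\sigma=\sigma/\theta\le1/10$. Because $\exp(y)\le1+y+y^2$ for $|y|\le1$, both processes
$$
\exp\big(\pm\mu(Y-\bar Y)-\mu^2\bar c_e\big)
$$
are nonnegative supermartingales starting at one. By Ville's inequality, each of them ever exceeds $\exp(\ell)$ with probability at most $\exp(-\ell)$. Hence, with probability at least $1-\varepsilon$, all these sums satisfy $|Y-\bar Y|\le\mu\bar c_e+\sigma$ throughout the phase. Taking $Y=c_e$ gives $\bar c_e\le2(\theta+1+\sigma)\le4\theta$, and therefore
$$
|Y-\bar Y|\le5\sigma. \tag{4}
$$

Suppose that (4) holds and that the phase is completed in $I$. Write $\langle a_t\rangle$ for the sum of $a_t/N$ over its rounds. Let
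$$
b=\langle g_t(S_t)\rangle,\qquad h_e=\Big\langle\sum_k\lambda_k(x_e)g_t(C_k)\Big\rangle,
$$
where $x_e$ and its chain are those of round $t$. Then $\bar s_e=h_e-b$ and $\bar w_e=\langle d_t(W_e)\rangle$. Moreover, (1) gives $\bar z_e(S)\le\langle d_t(S)\rangle=\langle g_t(S)\rangle-b$. Combining these relations with (2)–(4), we obtain
$$
s_e\le\bar z_e(U)+6\sigma\le-b+7\sigma\qquad\text{for every false }e, \tag{5}
$$
$$
w_e\ge\bar z_e(W_e)-5\sigma\ge s_e-11\sigma\qquad\text{for every open }e. \tag{6}
$$

At completion, some $c_e\ge\theta$, so $\bar c_e\ge\theta-5\sigma\ge\theta/2$. The decision, the witnesses and the chains all lie in $\mathcal R$, so each difference $d_t(A)$ involved has absolute value at most $\rho_t(\mathcal R)$. In each round, apply Lemma 1 to the cheapest set of each chain. This gives
$$
\theta/2\le\bar c_e\le(n+2)\langle\rho_t(\mathcal R)\rangle\le(n+2)\sum_{e'}h_{e'} .
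$$
Some $h_{e'}$ is therefore at least $\theta/(2m(n+2))=25\sigma$. By (4), $s_{\hat e}\ge-b+20\sigma$, so $\hat e$ is true by (5). Finally, a false rule exists, so (5) and (6) give
$$
w_{\hat e}\ge-b+9\sigma\ge\min_{e'}s_{e'}+2\sigma .
$$
Thus $\hat e$ is nominated. ∎

Let $J\in\{0,\dots,m-1\}$ be the largest valid level in the current round. We call the trial running at level $J$ the *leading* trial.

**Lemma 4.** *The level $J$ changes only when the leading trial ends, and the next leading trial then starts anew. When a leading trial ends, either $J$ increases by one, or the end is caused by a failing phase. Such a phase belongs to the leading trial or starts with a false rule marked.*

*Proof.* The first $J$ rules are true, and the rule in position $J+1$ is false. Consider a promotion by level $j$ from position $p$.

- If $j>J$ or $p\le J$, then the set of the first $J$ rules and the rule in position $J+1$ are unchanged. The leading trial continues.
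- If $j\le J<p$ and the rule is true, then $p\ge J+2$. Levels $J$ and $J+1$ start new trials, and $J$ increases by one.
- If $j\le J<p$ and the rule is false, then levels $j,\dots,J$ start new trials, and $J$ becomes $j$. The promoting phase has failed, and it started with this false rule marked.

The only other way for the leading trial to end is that one of its own phases makes no nomination. That phase has failed, and $J$ is unchanged. ∎

**Lemma 5.** *Under (2), and for every history before $I$, we have $\mathbb E\sum_{t\in I}g_t(S_t)\le3m^2H$.*

*Proof.* Let $Z$ be the number of leading trials that meet $I$, and let $F$ be the number of them ended by a fresh failing phase. Both are at most $|I|$. At most $m$ phases that meet $I$ are not fresh, and $J$ can increase at most $m-1$ times in a row. Lemma 4 therefore gives
$$
Z\le m(F+m+1). \tag{7}
$$
Let $G=\sum_{t\in I}\rho_t(\mathcal R_J)$. Applying Lemma 2 to the phases of the leading trials gives
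$$
\mathbb E\,G\le2m(m+1)H\,\mathbb E\,Z. \tag{8}
$$

We first count the trials at valid levels in which a false rule is marked. At most $mZ$ of them are running in the first round in $I$ of some leading trial. Every other one starts in $I$ and lies within a single leading trial. Let $\mathcal R^\star$ be the lattice of that leading trial, and consider the phase that nominated the false rule $e$.

Since $U\in\mathcal R^\star$ violates $e$, the choice of witnesses ensures that $W_e\in\mathcal R^\star$. We also have $S_t\in\mathcal R^\star$. In round $t$, the counter $w_e$ increases by at most $g_t(W_e)$, and any counter $s_{e'}$ decreases by at most $g_t(S_t)$. At most one of these counters changes. The nomination condition therefore implies, with certainty, that
$$
1\le w_e-\min_{e'}s_{e'}\le\sum_{t\text{ in the phase}}\rho_t(\mathcal R^\star).
$$
Trials at the same level are disjoint in time, so there are at most $mG$ trials of this second kind.

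Call a fresh phase at a valid level *risky* if it belongs to a leading trial or starts with a false rule marked. We have shown that there are at most $(m+1)(Z+mZ+mG)$ risky phases. Whether a phase is risky is determined when it starts. By Lemmas 3 and 4, followed by (8) and (7),
$$
\mathbb E F\le\varepsilon(m+1)^2(1+2m^2H)\,\mathbb E Z\le6m^5H\varepsilon\,(\mathbb E F+m+1).
$$
For $n\ge2$ and $\ell=30n$, we have
$$
12m^6H\varepsilon=6\cdot10^5\,m^{11}(n+2)^3\,\ell\exp(-\ell)\le6\cdot10^5\,2^{25n}\,\ell\exp(-\ell)\le1 ,
$$
where we used $m\le(n+2)^2$ and $n+2\le2^n$. Thus $\mathbb EF\le(\mathbb EF+m+1)/(2m)$, and $\mathbb EF\le1$.

We now split $I$ into two parts. The initial part lasts as long as some valid level is running a phase that is not fresh. There are at most $m$ such phases, so Lemma 2 bounds the expected regret of this part by $mH$.

In the remaining part, every failing phase is fresh. As in (7), this part meets at most $m(F+1)$ leading trials, each with at most $m+1$ phases. By Lemma 2, its expected regret is at most $2m(m+1)H$. The two bounds add up to at most $3m^2H$. ∎

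We can now state the regret bound in the original scale. It also covers sequences that are only nearly optimal.

**Theorem 4.** *Let $\mathcal S$ be a lattice and suppose that Assumption 1 holds. For every $T$ and every sequence $U_1,\dots,U_T\in\mathcal S$ with $K$ changes, `OSRP` satisfies*
$$
\mathbb E\,\mathrm R(T)\le Cn^{16}\Big(M(1+K)+\sum_{t=1}^T\big(f_t(U_t)-f_t(S_t^\star)\big)\Big),
$$
*where $C$ is an absolute constant. In particular,*
$$
\mathbb E\,\mathrm R(T)\le Cn^{16}M(1+K_T)\le Cn^{16}M(1+V_T).
$$

*Proof.* Work with the normalized losses. Start a new interval whenever $U_t$ changes, and also after the sum of $g_t(U_t)$ over the current interval reaches one. Every interval satisfies (2), and there are at most $1+K+\sum_tg_t(U_t)$ of them. By Lemma 5, each contributes at most
$$
3m^2H=4.5\cdot10^5\,m^6(n+2)^3n=O(n^{16}).
$$
Multiplying by $2M$ proves the first bound. The second follows by taking $U_t=S_t^\star$. ∎

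Theorems 1 and 4 show that two is the least number of evaluations that permits a horizon-free bound. One of the two is the loss actually incurred, so a single evaluation beyond bandit feedback suffices. For fixed $n$, the regret is sublinear whenever $K_T=o(T)$, whereas the bound for `OSPGD` requires $V_T=o(\sqrt T)$. By Theorem 3, the linear dependence on $K_T$ is optimal.

## 5 Application to non-lattice constraints

Several constraints that are not lattices are unions of few lattices. For example, the nonempty proper subsets of $V$, which define global cut problems, form a union of $2(n-1)$ lattices. The constraint $|S|\ge k$ defines a union of $\binom nk$ lattices.

**Corollary 1.** *If $\mathcal S$ is given as a union of $L$ lattices and Assumption 1 holds, then there is a two-evaluation algorithm, with time per round polynomial in $n$ and $L$, such that*
$$
\mathbb E\,\mathrm R(T)=O\big(L^2n^{16}M(1+K_T)\big).
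$$

*Proof.* Normalize the losses as before and run one copy of `OSRP` on each lattice. Let $S_t^i$ be the proposal of copy $i$. Maintain an index $\kappa$ and play $S_t=S_t^\kappa$. In each round, draw $i$ uniformly from $\{1,\dots,L\}$ and toss a fair coin.

- On heads, copy $i$ performs one round and the other copies pause.
- On tails, evaluate $S_t^\kappa$ and $S_t^i$, and set $\kappa\leftarrow i$ with probability $\big(f_t(S_t^\kappa)-f_t(S_t^i)\big)_+$.

Consider an interval on which $S_t^\star$ is constant, and let lattice $i^\star$ contain this set. Put $\gamma_t=f_t(S_t^{i^\star})-f_t(S_t^\star)$. Copy $i^\star$ sees each round with probability $1/(2L)$, independently of the past and of its own random draws. Applying Lemma 5 to the subsequence that it sees gives $\mathbb E\sum_t\gamma_t\le6Lm^2H$.

When $\kappa=i^\star$, the regret is $\gamma_t$, and the index leaves $i^\star$ with probability at most $\gamma_t/2$. When $\kappa\ne i^\star$, the index moves to $i^\star$ with probability at least $(g_t(S_t)-\gamma_t)/(2L)$. Arrivals at $i^\star$ exceed departures by at most one, so
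$$
\mathbb E\sum_t\big(g_t(S_t)-\gamma_t\big)\le2L\Big(1+\tfrac12\,\mathbb E\sum_t\gamma_t\Big).
$$
The interval thus contributes $O(L^2m^2H)$. Summing over the $1+K_T$ intervals completes the proof. ∎

## 6 Conclusion

In this work, we determine how far the trade-off of [1] between evaluations and dynamic regret can be improved for unconstrained submodular minimization. With deterministic evaluations, sublinear regret requires the $n$ evaluations that `OSPGD` uses. With randomized evaluations, one per round forces a dependence on the horizon. Two recover the horizon-free guarantee of `OSGA` up to a polynomial factor in $n$, also on unions of polynomially many lattices.

Two questions remain open. With two evaluations, the optimal regret per change of the optimum lies between $\Omega(n^2)$ and $O(n^{16})$. Our exponent and constants are far too large for practical use. In addition, our upper bounds are not polynomial for general constraints such as spanning trees, where the appropriate benchmark is the $\alpha$-regret of [1,3].
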